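\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trn}{^{\top}}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Sharp rates for learning the transition matrix\\ of a parametric-output HMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the transition matrix of a hidden Markov model can be learned once its output distributions are given. This is the second step in the decoupling approach of Kontorovich, Nadler and Weiss. For $n$ states with stationary probabilities at least $a_0$, mixing time $\tau$, and an output matrix with smallest singular value $\sigma\le 1/2$, the sequence length needed for Frobenius error $\eps$ with confidence $1-\delta$ is
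\[
\Theta\left(\frac{\log(1/\delta)}{a_0^2\sigma^4\eps^2}+\frac{\tau}{a_0}\log\frac n\delta\right).
\]
A single-pass estimator attains this bound, and it extends to arbitrary output spaces. We then drop the rank assumption. For every output family and every sequence length $T$, the visit-weighted minimax risk of a transition probability obeys a product law. Up to a factor $O(\log^2T)$, it is the largest product of two minimax risks for mixture weights whose sample sizes multiply to $T$. Some power of the logarithm is necessary.
\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) are usually fitted by maximizing a non-concave likelihood. \citet{KNW}, henceforth KNW, proposed to split this task in two. The output distributions are found by fitting a mixture model, and the transition matrix $A$ is then recovered from consecutive pairs of observations by a quadratic program (QP). Their main result, Theorem 4, concerns the second step. For a known full-rank output matrix $B$ and a stationary sequence of length $T\to\infty$, it states that, in probability,
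\begin{equation}\label{eq:KNW}
\|\hat A-A\|_F\lesssim\sqrt{\frac{n^3g_\psi^2}{T\,a_0^4\,a_1^2\,\sigma_1^{10}(B)}}.
\end{equation}
Here $n$ is the number of states, $a_0$ and $a_1$ are lower bounds on the stationary probabilities of the states and of the outputs, $g_\psi$ bounds the mixing time, and $\sigma_1$ is the smallest singular value. Their Theorem 5 is an analogue for continuous outputs.

In this paper we ask what the true difficulty of this step is, both in terms of these parameters and for each individual family of output distributions.

\paragraph{Main results.}
First, we replace \eqref{eq:KNW} by the finite-sample bound
\begin{equation}\label{eq:ours}
\|\hat A-A\|_F\le C\sqrt{\frac{\log(1/\delta)}{T\,a_0^2\,\sigma_1^4(B)}}.
\end{equation}
For $\delta\le1/2$ it holds with probability $1-\delta$, from any initial state, once $T\ge C(\tau/a_0)\log(n/\delta)$, where $\tau$ is the mixing time (Theorem~\ref{thm:upper}). The gain over \eqref{eq:KNW} is a factor $n^{3/2}g_\psi/(a_0a_1\sigma_1^3(B))$. A lower bound shows that the resulting sample size is optimal in all parameters simultaneously (Theorem~\ref{thm:complexity}).

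Second, we treat each linearly independent output family separately, whether discrete or continuous. When columns are weighted by how often they are visited, the minimax squared Frobenius error is asymptotically of order $\kappa^2/T$, for an explicit number $\kappa$ attached to the family. The constant in front tends to one as $\kappa$ grows (Theorem~\ref{thm:each}).

Third, we remove all assumptions on the outputs. Let $r_i(N)$ be the minimax risk for the $i$th weight of a mixture of the output distributions, given $N$ independent samples. For every $T$, the visit-weighted minimax risk for $A_{ij}$ equals
\[
\sup_{NN'\ge T}r_i(N)\,r_j(N')
\]
up to a factor $O(\log^2T)$ (Theorem~\ref{thm:product}). The statistical difficulty of the transition probabilities is thus determined by the mixture model alone. This gives polynomial rates in cases where any bound based on $\sigma_1(B)$ needs exponentially many observations.

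Finally, we find the exact order of the error caused by inaccurate output distributions (Theorem~\ref{thm:perturb}).

\paragraph{Related work.}
For known outputs, \citet{Mattila} follow a moment-matching QP with a Newton step and prove asymptotic efficiency for a fixed model. \citet[Theorem 10]{Hamzi} give finite-sample bounds for moment inversion from an arbitrary initial law, under a rank condition and a known uniform positivity bound. These and KNW are the closest works. We know of no earlier matching lower bounds for this problem, and of no characterization of its risk without a rank condition. \citet{Lacour} studies continuous-state chains observed with known additive noise. For unknown outputs, which we do not treat, see the spectral methods of \citet{HKZ} and \citet{AHK}, the two-state minimax theory of \citet{AGN}, and the likelihood analysis of \citet{Pham}.

For directly observed chains, \citet{WK} showed that mixing enters the sample complexity additively. \citet{Sart} used a loss weighted by visit frequencies, and \citet{BKW} obtain mixing-free bounds for a different loss.

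Several of our tools are classical. Unbiased estimation of mixture weights goes back at least to \citet{Robbins}, and we truncate vectors as in \citet{CG}. The duality between linear estimators and two-point lower bounds for independent data is due to \citet{DL}, \citet{JN} and \citet{PW}; Lemma~\ref{lem:dual} is a version of it. Our multiscale estimator uses the sparse tensor product of \citet{Smolyak}. The link to HMMs is a contraction estimate for the filter (Lemma~\ref{lem:rankone}), which turns two hard mixture problems into one hard HMM problem.

\paragraph{Paper outline.}
Section~\ref{sec:setup} fixes the model and the risks. Section~\ref{sec:alg} describes the estimators, Section~\ref{sec:error} states the theorems, and Section~\ref{sec:examples} gives two examples. The proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.}
The letters $c,C$ denote positive universal constants. The probability simplex in $\R^n$ is $\Sn$, and $\Sn^+$ is the set of its strictly positive elements. The standard basis vectors are $e_1,\dots,e_n$, the all-ones vector is $\one$, and $\delta_{ix}$ is the Kronecker delta. Ratios, absolute values and inequalities of vectors are entrywise. An unmarked norm is Euclidean for vectors and Frobenius for matrices. Truncation at level $M$ is written $[v]_M=v\min\{1,M/\nrm v\}$.

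\paragraph{Hidden Markov Model.}
The hidden chain $X_0,\dots,X_T$ has $n\ge2$ states, initial law $P_0$, and column-stochastic transition matrix $A_{ij}=P(X_{t+1}=i\mid X_t=j)$. Given the chain, the outputs $Y_0,\dots,Y_T$ are independent, and $Y_t$ has density $f_{X_t}$ with respect to a $\sigma$-finite measure on a space $\Y$. We write $\F=(f_1,\dots,f_n)$ for the family, $f(y)$ for the column vector of densities, and $\E_x\phi=\int\phi f_x$. When $|\Y|=m$ is finite, $B$ is the $m\times n$ matrix with columns $f_x$.

For $w\in\Sn^+$ and $z\in\R^n$, put
\[
\zeta_w(y)=\frac{f(y)}{w\trn f(y)},\qquad
J_w=\int\frac{ff\trn}{w\trn f},\qquad
\chi_w^2(z)=z\trn J_wz,
\]
discarding the points where all densities vanish.

\paragraph{The Learning Problem.}
We are given $\F$ and $Y_0,\dots,Y_T$, and wish to estimate $A$. Besides $\|\hat A-A\|_F$, we consider losses weighted by the visit frequencies
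\[
\bar\pi_j=\frac1T\,\#\{0\le t<T:X_t=j\}.
\]
Without assumptions on the chain some weighting is needed, since the column of an unvisited state cannot be learned. Define
\begin{align*}
R_F(T)&=\inf_{\hat A}\sup_{A,P_0}\E\,\|(\hat A-A)\diag(\bar\pi)\|_F^2,\\
R_{ij}(T)&=\inf_{\hat A_{ij}}\sup_{A,P_0}\E\big[\bar\pi_j^2(\hat A_{ij}-A_{ij})^2\big].
\end{align*}
The suprema are over all transition matrices and initial laws. For the mixture model, define
\[
r_i(N)=\inf_{\hat w_i}\sup_{w\in\Sn}\E(\hat w_i-w_i)^2,
\]
where $\hat w_i$ is computed from $N$ independent draws from $w\trn f$. All three risks depend on $\F$.

\section{Learning the Transition Matrix}\label{sec:alg}

\paragraph{Assumptions.}
The following conditions are used only where stated.

(1a) The chain has a stationary law $\pi$ with $\min_j\pi_j\ge a_0$.

(1b) Its mixing time is at most the integer $\tau\ge1$, that is, $\max_x\|A^\tau e_x-\pi\|_1\le1/2$.

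(1c) The densities $f_1,\dots,f_n$ are linearly independent.

\paragraph{Remarks.}
The hypotheses of KNW imply all three. They assume $\|A^tP_0-\pi\|_1\le2G\psi^t$ and set $g_\psi=2G/(1-\psi)$. Then (1b) holds with $\tau=\lceil g_\psi\rceil$, since $2Ge^{-2G}<1/2$. Each of their rank conditions implies (1c).

\subsection{Decoders}

For $\kappa\ge1$ and $0\le\beta\le1$, call $\phi:\Y\to\R^n$ a \emph{$(\kappa,\beta)$-decoder} if
\[
\E_x\nrm\phi^2\le\kappa\quad\text{and}\quad\nrm{\E_x\phi-e_x}\le\beta\qquad\text{for every state }x.
\]
Under (1c), let $\kappa(\F)$ be the least $\kappa$ for which a $(\kappa,0)$-decoder exists. We show in Appendix~\ref{app:pre2} that
\begin{equation}\label{eq:kappa}
\kappa(\F)=\sup_{w\in\Sn^+}\tr J_w^{-1}.
\end{equation}

This number is bounded by each of the quantities used by KNW. For discrete outputs, take $\phi(y)=B^+e_y$, where $B^+$ is the pseudoinverse. For general outputs, let $P(\cdot\mid y)\in\Sn$ be the posterior under any positive prior, let $F$ have columns $\E_xP(\cdot\mid Y)$, and take $\phi(y)=F^{-1}P(\cdot\mid y)$. If the densities are bounded by $L$, put $K=\int ff\trn$ and take $\phi=K^{-1}f$. All three decoders have $\beta=0$, and they give
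\begin{equation}\label{eq:kappabounds}
\kappa(\F)\le\sigma_1^{-2}(B),\qquad
\kappa(\F)\le\sigma_1^{-2}(F),\qquad
\kappa(\F)\le L\tr K^{-1}.
\end{equation}

\subsection{Estimating the matrix $A$}

Given a $(\kappa,\beta)$-decoder and $u>0$, compute
\begin{equation}\label{eq:moments}
\hat Q=\frac1T\sum_{t=0}^{T-1}\big[\phi(Y_{t+1})\phi(Y_t)\trn\big]_{\kappa\sqrt{T/u}},
\qquad
\hat p=\frac1T\sum_{t=0}^{T-1}\big[\phi(Y_t)\big]_{\sqrt{\kappa T/u}}.
\end{equation}
The $j$th column of the estimate is any solution of the QP
\begin{equation}\label{eq:QP}
\hat Ae_j\in\argmin_{v\in\Sn}\|\hat Qe_j-\hat p_jv\|^2.
\end{equation}
Unlike the QP of KNW, this one measures the residual after the output distributions have been inverted, and it separates into $n$ projections onto a simplex. For $\phi(y)=B^+e_y$, $\kappa=\sigma_1^{-2}(B)$ and $T\ge u$, no truncation occurs. The matrix $\hat Q$ is then obtained from the table of pair counts, and the total running time is $O(T+m^2n)$.

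The analysis compares $\hat Q$ and $\hat p$ with the random quantities $A\diag(\bar\pi)$ and $\bar\pi$. Slow fluctuations of $\bar\pi$ affect both in the same way and cancel in \eqref{eq:QP}. For this reason the mixing time does not multiply the error.

\subsection{Estimating an entry without a rank condition}

When $\kappa(\F)$ is very large, or (1c) fails, we trade bias for variance. For a state $i$ and $N\ge1$, define
\begin{equation}\label{eq:rho}
\rho_i(N)=\min_{\phi:\Y\to\R}\ \max_x\Big\{(\E_x\phi-\delta_{ix})^2+\frac1N\E_x\phi^2\Big\}.
\end{equation}
For finite $\Y$ this is a finite convex program. Let $\phi_{i,k}$ be a minimizer for $N=4^k$, and put $\phi_{i,-1}=0$. With $d=\lceil\log_4T\rceil$, set
\begin{equation}\label{eq:smolyak}
g_{ij}(y,y')=\sum_{k=0}^d\big(\phi_{i,k}(y')-\phi_{i,k-1}(y')\big)\,\phi_{j,d-k}(y).
\end{equation}
The estimate is any
\begin{equation}\label{eq:entry}
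\hat A_{ij}\in\argmin_{v\in[0,1]}\Big|\frac1T\sum_{t=0}^{T-1}g_{ij}(Y_t,Y_{t+1})-\frac vT\sum_{t=0}^{T-1}\phi_{j,d}(Y_t)\Big|.
\end{equation}

\section{Error analysis}\label{sec:error}

\paragraph{Error analysis for the matrix $A$.}
Our first result covers discrete and continuous outputs together.

\begin{theorem}\label{thm:upper}
Let $\hat A$ be given by \eqref{eq:moments} and \eqref{eq:QP}, with a $(\kappa,\beta)$-decoder and $u=\log(8/\delta)$, where $0<\delta<1$. For every $A$, $P_0$ and $T\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:weighted}
\|(\hat A-A)\diag(\bar\pi)\|_F\le18\kappa\sqrt{\frac{\log(8/\delta)}T}+6\beta.
\end{equation}
If (1a,1b) hold and $T\ge224(\tau/a_0)\log(n/\delta)$, then with probability at least $1-2\delta$,
\begin{equation}\label{eq:unweighted}
\|\hat A-A\|_F\le\frac{216\,\kappa}{a_0}\sqrt{\frac{\log(8/\delta)}T}+\frac{72\,\beta}{a_0}.
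\end{equation}
\end{theorem}

By \eqref{eq:kappabounds}, this gives \eqref{eq:ours}. For continuous outputs and fixed confidence, it improves the squared error in Theorem 5 of KNW from
\[
\frac{(n^7\log n)\,g_\psi^2L^4}{T\,a_0^6\,\sigma_1^8(F)\,\sigma_1^4(K)}
\qquad\text{to}\qquad
\frac{C}{T\,a_0^2\,\sigma_1^4(F)},
\]
and the densities need not be bounded.

\paragraph{Optimal sample size.}
Fix $n,a_0,\tau,\kappa,\eps,\delta$. Let $T^*$ be the least $T$ with the following property: for every $\F$ with $\kappa(\F)\le\kappa$, some estimator has $P(\|\hat A-A\|_F>\eps)\le\delta$ for all chains satisfying (1a,1b) and all initial laws.

\begin{theorem}\label{thm:complexity}
For $n\ge4$, $a_0\le1/(2n)$, $\tau\ge1$, $\kappa\ge4$ and $\eps,\delta\le1/100$,
\[
T^*=\Theta\left(\frac{\kappa^2\log(1/\delta)}{a_0^2\,\eps^2}+\frac\tau{a_0}\log\frac n\delta\right),
\]
with universal constants. The lower bound holds already for stationary chains and one $n\times n$ output matrix $B$ with $\sigma_1(B)=\kappa^{-1/2}$.
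\end{theorem}

In particular, the same formula with $\kappa=\sigma^{-2}$ holds for the class of output matrices with $\sigma_1(B)\ge\sigma$.

\paragraph{Optimality for each output family.}
Theorem~\ref{thm:complexity} is a worst case over families. The next result shows that $\kappa(\F)$ governs each of them.

\begin{theorem}\label{thm:each}
Let $\F$ satisfy (1c), and put $\kappa=\kappa(\F)$. Then
\[
\max\{\kappa(\kappa-1),\tfrac12\}\le\liminf_{T\to\infty}TR_F(T)\le\sup_{T\ge1}TR_F(T)\le\big(\kappa+4\sqrt{\kappa-1}\big)^2.
\]
\end{theorem}

Both ends lie between $\kappa^2/4$ and $9\kappa^2$, and both are $(1+o(1))\kappa^2$ as $\kappa\to\infty$. The upper bound is attained by \eqref{eq:QP} without truncation, which uses only consecutive pairs. The lower bound applies to every function of the whole sequence.

\paragraph{Arbitrary output families.}
For integers $N,N'\ge1$ ranging as indicated, define
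\[
\Phi_{ij}(T)=\sup_{NN'\ge T}r_i(N)\,r_j(N').
\]

\begin{theorem}[Product law]\label{thm:product}
For every family $\F$, linearly independent or not, all states $i,j$, and every $T\ge1$,
\[
c\,\Phi_{ij}(T)\le R_{ij}(T)\le C\log^2(2T)\,\Phi_{ij}(T).
\]
The upper bound is attained by \eqref{eq:entry}. The lower bound holds already for stationary chains with mixing time one.
\end{theorem}

The constants do not depend on $n$ or $\F$. Under (1a,1b) and $T\ge7\tau/a_0$, Lemma~\ref{lem:visits} below removes the weight and gives
\[
\E(\hat A_{ij}-A_{ij})^2\le Ca_0^{-2}\log^2(2T)\,\Phi_{ij}(T)+e^{-a_0T/(224\tau)}.
\]

\paragraph{Inaccuracies in the output parameters.}
In the decoupling approach the outputs are themselves estimated. They may be fitted on an earlier segment of the same sequence, because Theorem~\ref{thm:upper} allows any initial law and so applies conditionally on that segment.

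\begin{theorem}\label{thm:perturb}
Suppose we are given a stochastic matrix $\tilde B$ with $\sigma_1(\tilde B)=\sigma>0$, each of whose columns is within Euclidean distance $\eta\le\sigma$ of the true one.

(i) With the decoder $\tilde B^+e_y$, Theorem~\ref{thm:upper} holds with $\kappa=\sigma^{-2}$ and $\beta=\eta/\sigma$. The additional error in \eqref{eq:unweighted} is thus $72\eta/(a_0\sigma)$.

(ii) Let $n\ge4$, $a_0\le1/(2n)$ and $\sigma\le1/2$. There are such a matrix $\tilde B$ and two stationary HMMs compatible with it that satisfy (1a,1b) with $\tau=1$, have identically distributed output sequences, and have transition matrices at Frobenius distance at least $c\min\{1,\eta/(a_0\sigma)\}$.
\end{theorem}

Part (i) also holds for continuous outputs. Compute $\tilde P(\cdot\mid y)$ and $\tilde F$ from the fitted densities, use the decoder $\tilde F^{-1}\tilde P(\cdot\mid y)$, and put $\sigma=\sigma_1(\tilde F)$ and $\eta=\max_x\|\E_x\tilde P(\cdot\mid Y)-\tilde Fe_x\|$. The corresponding term in Theorem 6 of KNW is of order $n^{3/2}\eta/(a_0^2\sigma^4)$.

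\section{Examples}\label{sec:examples}

\paragraph{Under-reported counts.}
Let the hidden state be a count $x\in\{0,\dots,n-1\}$ and the output be $\mathrm{Binomial}(x,p)$, with $0<p<1/2$ known. The last row of the square matrix $B$ has norm $p^{n-1}$, so $\sigma_1(B)\le p^{n-1}$. Both \eqref{eq:KNW} and \eqref{eq:ours} are therefore vacuous until $T$ is exponential in $n$.

The associated mixture problem is lossy population recovery \citep{PSW}. Put $\alpha=p/(1-p)$. By \citet[Theorem 1 and Lemma 6]{PW}, $r_0(N)\le N^{-\alpha}$ for all $n$. Moreover $r_0(N)\ge c_p(N\log^2N)^{-\alpha}$ when $N$ is large and $n$ is large enough in terms of $N$. Since $r_0(1)\ge c$, Theorem~\ref{thm:product} gives
\[
c_p'\,(T\log^2T)^{-\alpha}\le R_{00}(T)\le C\,T^{-\alpha}\log^2(2T).
\]
The upper bound holds for all $n$ and $T$, and the lower bound for large $T$ and sufficiently large $n$. So the probability of remaining at zero can be learned at a polynomial rate, whatever the number of states.

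\paragraph{A logarithm is necessary.}
The product law does not hold up to constants alone.

\begin{proposition}\label{prop:log}
For infinitely many $T$ there are a discrete family $\F$ and states $i,j$ with $R_{ij}(T)\ge c\sqrt{\log T}\,\Phi_{ij}(T)$.
\end{proposition}

The best power of the logarithm in Theorem~\ref{thm:product} therefore lies between $1/2$ and $2$. We have not determined it.

\newpage
\section{Appendix}

\subsection{Preliminaries I}

We use the following consequence of \citet[Theorem 3.4]{Pinelis}. Consider a martingale in a Euclidean space, started at zero, with increments bounded in norm by $b$. Suppose the conditional second moments of the increments sum to at most $V$. Then its final value has norm at most $\sqrt{2Vu}+2bu/3$ with probability at least $1-2e^{-u}$.

\begin{lemma}\label{lem:mart}
Let $g$ map $\Y^2$ to a Euclidean space, with $\iint\nrm{g(y,y')}^2f_x(y)f_{x'}(y')\le v$ for all $x,x'$. Put
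\[
\mu(x,x')=\iint g(y,y')f_x(y)f_{x'}(y'),\qquad
\bar\mu=\sum_{x,x'}\bar\pi_xA_{x'x}\,\mu(x,x'),
\]
and $g_t=g(Y_t,Y_{t+1})$. For every $A$ and $P_0$:

(a) $\E\|\frac1T\sum_{t<T}g_t-\bar\mu\|^2\le2v/T$.

(b) For $M=\sqrt{vT/u}$, with probability at least $1-4e^{-u}$ we have $\|\frac1T\sum_{t<T}[g_t]_M-\bar\mu\|\le5\sqrt{vu/T}$.
\end{lemma}

\begin{proof}
Let $\G_t$ be generated by $X_0,\dots,X_t$ and $Y_0,\dots,Y_{t-1}$. Then $\E[g_t\mid\G_t]=\sum_{x'}A_{x'X_t}\mu(X_t,x')$, whose average over $t<T$ is $\bar\mu$. Also $\E[\nrm{g_t}^2\mid\G_t]\le v$, and $g_t$ is $\G_{t+2}$-measurable. Hence the variables $g_t-\E[g_t\mid\G_t]$ are martingale differences along the even times, and also along the odd times. If there are $T_0$ even and $T_1$ odd times, their sum has $L^2$ norm at most $\sqrt{vT_0}+\sqrt{vT_1}\le\sqrt{2vT}$. This proves (a).

For (b), center $[g_t]_M$ in the same way and apply the martingale inequality to each parity, with $b=2M$. With probability at least $1-4e^{-u}$, the centered sum has norm at most $2\sqrt{vTu}+8Mu/3$. Since
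\[
\nrm{g-[g]_M}=(\nrm g-M)_+\le\nrm g^2/(4M),
\]
truncation changes the sum of the conditional means by at most $Tv/(4M)$. The total is $(2+\frac83+\frac14)\sqrt{vTu}\le5\sqrt{vTu}$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\mathcal C$ be $\Sn$ or $[0,1]$, and let $\hat v$ minimize $\nrm{\hat q-\hat pv}$ over $v\in\mathcal C$, where $\hat p\in\R$. For every $v\in\mathcal C$ and $p\ge0$,
\[
p\nrm{\hat v-v}\le\nrm{\hat q-pv}+\tfrac52|\hat p-p|.
\]
\end{lemma}

\begin{proof}
The point $\hat p\hat v$ is the projection of $\hat q$ onto the convex set $\hat p\,\mathcal C$, which contains $\hat pv$. As $\nrm v\le1$,
\[
|\hat p|\nrm{\hat v-v}\le\nrm{\hat q-\hat pv}\le\nrm{\hat q-pv}+|\hat p-p|.
\]
Now use $p\le|\hat p|+|\hat p-p|$ and $\nrm{\hat v-v}\le\sqrt2$.
\end{proof}

The next bound is of a standard type. We include a proof that covers every initial law.

\begin{lemma}\label{lem:visits}
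Under (1a,1b), if $T\ge7\tau/a_0$, then $P(\bar\pi_j<\pi_j/12)\le e^{-a_0T/(224\tau)}$.
\end{lemma}

\begin{proof}
The total variation distance to $\pi$ at time $t$ is at most $2^{-\lfloor t/\tau\rfloor}$ \citep[Section 4.5]{LP}, and these bounds sum to $2\tau$. Let $\ell=\lceil6\tau/a_0\rceil\le7\tau/a_0$ and $\nu=\ell\pi_j\ge6\tau$. Let $V$ count the visits to $j$ in a block of $\ell$ consecutive times. From any initial law, $2\nu/3\le\E V\le4\nu/3$. Conditioning on the earlier of two visits gives $\E V^2\le(8\nu/3)\E V$. For $\lambda=3/(8\nu)$ it follows that
\[
\E e^{-\lambda V}\le1-\lambda\E V+\tfrac12\lambda^2\E V^2\le1-\tfrac12\lambda\E V\le e^{-1/8}.
\]
Apply this conditionally to $k=\lfloor T/\ell\rfloor\ge T/(2\ell)$ successive blocks. By Markov's inequality, they contain fewer than $k\nu/6$ visits with probability at most $e^{k/16-k/8}$. Finally, $k\nu/6\ge T\pi_j/12$ and $k\ge a_0T/(14\tau)$.
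\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: Bounding the error of $\hat A$}

\begin{proof}
Apply Lemma~\ref{lem:mart}(b) to $g(y,y')=\phi(y')\phi(y)\trn$ with $v=\kappa^2$. Here $\mu(x,x')$ is within $2\beta+\beta^2\le3\beta$ of $e_{x'}e_x\trn$. The weights $\bar\pi_xA_{x'x}$ sum to one, so $\bar\mu$ is within $3\beta$ of $A\diag(\bar\pi)$. Apply the lemma also to $g(y,y')=\phi(y)$ with $v=\kappa$. With probability at least $1-8e^{-u}=1-\delta$,
\[
\|\hat Q-A\diag(\bar\pi)\|_F\le5\kappa\sqrt{u/T}+3\beta,\qquad
\nrm{\hat p-\bar\pi}\le5\sqrt{\kappa u/T}+\beta.
\]
Lemma~\ref{lem:proj} for each column, followed by the triangle inequality in $\R^n$, gives
\begin{equation}\label{eq:det}
\|(\hat A-A)\diag(\bar\pi)\|_F\le\|\hat Q-A\diag(\bar\pi)\|_F+\tfrac52\nrm{\hat p-\bar\pi}.
\end{equation}
Since $\kappa\ge1$, this proves \eqref{eq:weighted}. Under the additional hypotheses, Lemma~\ref{lem:visits} and a union bound give $\min_j\bar\pi_j\ge a_0/12$ with probability at least $1-\delta$. This proves \eqref{eq:unweighted}.
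\end{proof}

\subsection{Preliminaries II}\label{app:pre2}

We have $w\trn\zeta_w=1$, $\E_x\zeta_w=J_we_x$ and $J_ww=\one$. If $Y$ has density $w\trn f$, then $\zeta_w(Y)$ has mean $\one$ and second moment matrix $J_w$. By Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
(\one\trn z)^2\le\chi_w^2(z)\le\sum_xz_x^2/w_x.
\end{equation}
Also, $w'\ge\theta w$ implies $\chi_{w'}^2\le\chi_w^2/\theta$.

The minima defining $\kappa(\F)$ and $\rho_i(N)$ are attained. Indeed, their objectives are continuous, convex and coercive on $L^2(\sum_xf_x)$, and unbiasedness is a closed affine constraint. For finite nonnegative convex functions $G_1,\dots,G_n$ on a convex set, the minimax theorem of \citet{Fan} gives
\begin{equation}\label{eq:minimax}
\inf_\phi\max_xG_x(\phi)=\sup_{w\in\Sn^+}\inf_\phi\sum_xw_xG_x(\phi).
\end{equation}
We may restrict to $\Sn^+$ because mixing $w$ with a fraction $\theta$ of the uniform law retains at least a fraction $1-\theta$ of the value.

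Under (1c), $J_w$ is invertible and $J_w^{-1}\zeta_w$ is an unbiased decoder. Every unbiased decoder satisfies $\int\phi\,\zeta_w\trn\,(w\trn f)=I$, so $J_w^{-1}\zeta_w$ is its coordinatewise projection in $L^2(w\trn f)$ onto the span of the coordinates of $\zeta_w$. The least value of $\sum_xw_x\E_x\nrm\phi^2$ is therefore $\tr J_w^{-1}$, and \eqref{eq:minimax} yields \eqref{eq:kappa}.

The following lemma is the main tool for the lower bounds. It controls the information in the entire output sequence by a product of two one-observation quantities.

\begin{lemma}\label{lem:rankone}
Let $w\in\Sn^+$, and let $z,z'$ have zero sum and satisfy $|z|,|z'|\le w/2$. Then
\[
A^0=w\one\trn\qquad\text{and}\qquad A^1=w\one\trn+z'(z/w)\trn
\]
are transition matrices with stationary law $w$ and mixing time one. For any output family, the corresponding stationary laws $P^0,P^1$ of $(Y_0,\dots,Y_T)$ satisfy
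\[
\KL(P^0\,\|\,P^1)\le4T\,\chi_w^2(z)\,\chi_w^2(z').
\]
\end{lemma}

\begin{proof}
Each column of $A^1$ sums to one and differs from $w$ by at most $w/4$ entrywise. Also $A^1w=w$. This proves the first claim.

Write $\zeta_t=\zeta_w(Y_t)$. Let $s_t$ be the conditional mean of $z_{X_t}/w_{X_t}$ given $Y_0,\dots,Y_t$ in the model $A^1$, and put $s_{-1}=0$. Then $|s_t|\le1/2$. In that model, the law of $X_t$ given $Y_0,\dots,Y_{t-1}$ is $w+s_{t-1}z'$. Bayes' rule gives
\begin{equation}\label{eq:filter}
\frac{dP^1}{dP^0}=\prod_{t=1}^T\big(1+s_{t-1}\,\zeta_t\trn z'\big),\qquad
s_t=\frac{\zeta_t\trn z+s_{t-1}\sum_x\zeta_{t,x}\,z_xz'_x/w_x}{1+s_{t-1}\,\zeta_t\trn z'}.
\end{equation}
Since $\zeta_t\ge0$ and $\zeta_t\trn w=1$, both $s_{t-1}\zeta_t\trn z'$ and the sum over $x$ are at most $1/4$ in absolute value. Hence
\[
|s_t|\le\tfrac43|\zeta_t\trn z|+\tfrac13|s_{t-1}|.
\]
Under $P^0$ the outputs are independent with density $w\trn f$. Induction gives $\|s_t\|_{L^2(P^0)}\le2\chi_w(z)$. Moreover, $\zeta_t\trn z'$ is independent of $s_{t-1}$, with mean zero and variance $\chi_w^2(z')$. We conclude by applying to each factor in \eqref{eq:filter} the inequality
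\begin{equation}\label{eq:log}
-\log(1+\xi)\le-\xi+\xi^2\qquad(|\xi|\le1/2).\qedhere
\end{equation}
\end{proof}

We also use two standard testing bounds \citep[Chapter 2]{Tsybakov}. The two error probabilities of any test sum to at least $1-\sqrt{\KL/2}$, and to at least $\frac12e^{-\KL}$.

The first bound has the following consequence. Suppose two HMMs with outputs $\F$ have $\KL\le1/1600$, their $(i,j)$ entries differ by $\Delta$, and $P(\bar\pi_j<\theta)\le1/5$ in both. In one of them, any given estimator errs by at least $\Delta/2$ with probability at least $0.49$. With probability at least $1/4$ this happens together with $\bar\pi_j\ge\theta$. Therefore
\begin{equation}\label{eq:twopoint}
R_{ij}(T)\ge\theta^2\Delta^2/16.
\end{equation}

\subsection{Proof of Theorem \ref{thm:complexity}: The optimal sample size}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound it suffices to treat the two terms separately.

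\emph{The first term.} Put $\sigma=\kappa^{-1/2}\le1/2$. Let $B$ be block diagonal, with the block
\[
\frac12\begin{pmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{pmatrix}
\]
on $\{1,2\}$ and on $\{3,4\}$, and the identity elsewhere. Then $\sigma_1(B)=\sigma$, so $\kappa(\F)\le\kappa$. Take
\begin{equation}\label{eq:instance}
w=(a_0,\tfrac14,b,b,a_0,\dots,a_0)\trn,\qquad z=\tfrac{a_0}4(e_1-e_2),
\end{equation}
where $b=\frac12(\frac34-(n-3)a_0)\ge\frac18\ge a_0$. Let $z'=6\eps(e_3-e_4)$.

Lemma~\ref{lem:rankone} applies, and both chains satisfy (1a,1b). Their first columns differ by $z'/4$, which has norm greater than $2\eps$. We have $Bz=\sigma z$ and $Bz'=\sigma z'$. The first two entries of $Bw$ are at least $1/16$, and the next two are at least $1/8$. Thus
\[
\chi_w^2(z)\le2\sigma^2a_0^2,\qquad\chi_w^2(z')\le576\,\sigma^2\eps^2.
\]
An estimator with accuracy $\eps$ and confidence $1-\delta$ gives a test with both errors at most $\delta$. Consequently
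\[
\log\frac1{4\delta}\le\KL(P^0\,\|\,P^1)\le4608\,T\sigma^4a_0^2\eps^2,
\]
which gives the first term.

\emph{The second term.} Here we reveal the hidden states, so the argument applies to any outputs. Form $k=\lfloor(n-1)/2\rfloor\ge n/4$ disjoint pairs of states. Let $w$ give mass $a_0$ to each paired state and divide the rest equally among the one or two remaining states. For $\xi\in\{0,1\}^k$, let $\Pi_\xi$ be the permutation matrix that swaps the $l$th pair exactly when $\xi_l=1$. Put
\[
A_\xi=(1-\gamma)\Pi_\xi+\gamma\,w\one\trn,\qquad\gamma=1-4^{-1/\tau}\le\frac3{2\tau},
\]
and start the chain from $w$. At each step, with probability $\gamma$, it is redrawn from its stationary law $w$. Hence (1a,1b) hold. Distinct matrices $A_\xi$ are at distance at least $2(1-\gamma)\ge1/2$.

Draw $\xi$ uniformly. If a pair is never visited, its bit remains uniform given the path and the other bits. On that event any estimator fails with conditional probability at least $1/2$.

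The number $D$ of draws from $w$, including $X_0$, is at most $1+2\gamma T$ with probability at least $1/2$. Condition on such a value of $D$. Each pair is missed with probability
\[
q=(1-2a_0)^D\ge\tfrac34e^{-9a_0T/\tau},
\]
where we used $1-2a_0\ge\max\{3/4,e^{-3a_0}\}$. Two given pairs are both missed with probability $(1-4a_0)^D\le q^2$. By the second moment inequality, some pair is missed with probability at least $kq/(1+kq)\ge\frac12\min\{1,kq\}$. Altogether,
\[
\delta\ge\tfrac18\min\big\{1,\tfrac n6e^{-9a_0T/\tau}\big\}.
\]
Since $\delta<1/8$ and $n/\delta\ge400$, we obtain
\[
T\ge\frac\tau{9a_0}\log\frac n{48\delta}\ge\frac\tau{27a_0}\log\frac n\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:each}: The risk for each output family}

\begin{proof}
\emph{Upper bound.} Use a $(\kappa,0)$-decoder and omit the truncations in \eqref{eq:moments}. Then
\begin{align*}
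\hat Q-A\diag(\bar\pi)={}&\frac1T\sum_{t<T}\big(\phi(Y_{t+1})-Ae_{X_t}\big)\phi(Y_t)\trn\\
&+\frac1T\sum_{t<T}Ae_{X_t}\big(\phi(Y_t)-e_{X_t}\big)\trn.
\end{align*}
The terms of the first sum are martingale differences for the natural filtration of $(X_t,Y_t)$, with second moments at most $\kappa^2$. Given the hidden path, the terms of the second sum are independent and centered, with second moments at most $\max_x\E_x\nrm{\phi-e_x}^2\le\kappa-1$. In the same way, $\E\nrm{\hat p-\bar\pi}^2\le(\kappa-1)/T$. Taking $L^2$ norms in \eqref{eq:det} gives $\sqrt{TR_F(T)}\le\kappa+\frac72\sqrt{\kappa-1}$.

\emph{Lower bound.} Fix $w\in\Sn^+$, and write $J=J_w$ and $\zeta_t=\zeta_w(Y_t)$. For a fixed matrix $H$ with $\one\trn H=0$, consider the chain with initial law $w$ and transition matrix
\[
A^H=w\one\trn+T^{-1/2}H\diag(w)^{-1},
\]
which is stochastic for large $T$. Let $q_t$ be the law of $X_t$ given $Y_0,\dots,Y_t$ in this model. The predicted law of $X_{t+1}$ is $w+T^{-1/2}H(q_t/w)$. Hence the likelihood ratio against $H=0$ is
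\[
\prod_{t<T}\big(1+T^{-1/2}\zeta_{t+1}\trn H(q_t/w)\big).
\]
All predicted laws are $w+O(T^{-1/2})$, and $\zeta_t$ is bounded. By Bayes' rule, $q_t/w=\zeta_t+O(T^{-1/2})$, uniformly in $t$ and in the observations.

Under $H=0$ the $\zeta_t$ are independent with mean $\one$. Expand the logarithm of the likelihood ratio to second order, with remainder $O(T^{-1/2})$. Replacing $q_t/w$ by $\zeta_t$ changes the linear term by a martingale with variance $O(1/T)$, and the quadratic term by $O(T^{-1/2})$. By the law of large numbers, the log-likelihood ratio is
\[
\frac1{\sqrt T}\sum_{t<T}\zeta_{t+1}\trn H\zeta_t-\frac12\tr(H\trn JHJ)+o_P(1).
\]
The summands are linear in $H$. They are bounded, stationary and ergodic martingale differences with variance $\tr(H\trn JHJ)$. By the martingale central limit theorem, the model is locally asymptotically normal.

Let the columns of $U$ be an orthonormal basis of $\one^\perp$. In the coordinates $U\trn H$ the information matrix is $\mathcal I=J\otimes(U\trn JU)$. We have
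\[
U(U\trn JU)^{-1}U\trn=J^{-1}-ww\trn,
\]
because both sides agree on the columns of $JU$ and on $Jw=\one$, which together form a basis. Thus $\tr\mathcal I^{-1}=\tr J^{-1}\,(\tr J^{-1}-\nrm w^2)$.

The local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW} states that for all estimators $\hat H$ and all $M>0$,
\[
\sup_{\mathcal H\text{ finite}}\ \liminf_{T\to\infty}\ \max_{H\in\mathcal H}\E_H\min\{\|\hat H-H\|^2,M\}\ge\E\min\{\nrm Z^2,M\},
\]
where $Z\sim\mathcal N(0,\mathcal I^{-1})$. Given $\hat A$, take $\hat H=\sqrt T(\hat A-w\one\trn)\diag(w)$. Then
\[
T\|(\hat A-A^H)\diag(\bar\pi)\|_F^2\ge\min_j(\bar\pi_j/w_j)^2\,\|\hat H-H\|^2.
\]
All columns of $A^H$ tend to $w$, so $\bar\pi\to w$ in probability for each fixed $H$. For the loss truncated at $M$, the factor $\min_j(\bar\pi_j/w_j)^2$ therefore changes the expectation by $o(1)$. Letting $M\to\infty$ gives
\[
\liminf_{T\to\infty}TR_F(T)\ge\tr J_w^{-1}\,\big(\tr J_w^{-1}-\nrm w^2\big).
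\]
By \eqref{eq:kappa}, the supremum of the right side over $w$ is at least $\kappa(\kappa-1)$. By \eqref{eq:chi}, $\tr J_w^{-1}\ge1$, so the uniform $w$ gives at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}: The product law}

We first relate the program \eqref{eq:rho} to the mixture problem.

\begin{lemma}\label{lem:dual}
For every state $i$ and integer $N\ge1$ there are $w\in\Sn^+$ and a vector $z$ with zero sum such that
\[
|z|\le w,\qquad\chi_w^2(z)\le1/N,\qquad z_i^2\ge\rho_i(N)/128.
\]
Moreover, $c\,\rho_i(N)\le r_i(N)\le\rho_i(N)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_i(N)$. If $\rho<8/N$, choose $i'\ne i$ and $w\in\Sn^+$ with $w_i,w_{i'}\ge1/3$. By \eqref{eq:chi}, $z=(e_i-e_{i'})/(3\sqrt N)$ has the required properties.

Suppose $\rho\ge8/N$. For $w\in\Sn^+$, let
\[
h=\big(\diag(w)^{-1}+NJ_w\big)^{-1}e_i,\qquad\phi=Nh\trn\zeta_w.
\]
Then $\E_x\phi=\delta_{ix}-h_x/w_x$. The $w$-average of the expression in braces in \eqref{eq:rho} is therefore
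\[
\sum_xh_x^2/w_x+N\chi_w^2(h)=h_i.
\]
By \eqref{eq:minimax} we can choose $w$ with $h_i\ge\rho/2$. The vector $u=h/\sqrt{h_i}$ then satisfies $u_i\ge\sqrt{\rho/2}$ and $\chi_w^2(u)\le1/N$. It also satisfies $\sum_xu_x^2/w_x\le1$, so $\|u\|_1\le1$.

Put $s=\one\trn u$ and $v=u-sw$. By \eqref{eq:chi}, $|s|\le N^{-1/2}\le\sqrt{\rho/8}$. Hence $v$ has zero sum, $\|v\|_1\le2$ and $v_i\ge\sqrt{\rho/8}$. Also $\chi_w^2(v)=\chi_w^2(u)-s^2\le1/N$. The weights $\frac12(w+|v|/\|v\|_1)$ and the vector $z=v/4$ have the required properties.

The sample mean of a minimizer in \eqref{eq:rho} has risk at most $\rho$, by Jensen's inequality applied to its bias. So $r_i(N)\le\rho$. Conversely, take $(w,z)$ as in the first claim and compare the weights $w+z/2$ and $w$. For $N$ samples the divergence is at most $N\chi_w^2(z/2)\le1/4$. The first testing bound gives $r_i(N)\ge0.3\,(z_i/4)^2\ge c\rho$.
\end{proof}

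\begin{proof}[Proof of Theorem \ref{thm:product}]
\emph{Lower bound.} Let $NN'\ge T$. Lemma~\ref{lem:dual} gives a pair $(w',z')$ for $(i,N)$ and a pair $(w'',z)$ for $(j,N')$. Put
\[
w=\tfrac1{20}(w'+w''+18e_j).
\]
The vectors $z'/40$ and $z/40$ are bounded in absolute value by $w/2$, and
\[
\chi_w^2(z'/40)\le\frac1{80N},\qquad\chi_w^2(z/40)\le\frac1{80N'}.
\]
Lemma~\ref{lem:rankone}, applied to these vectors, gives two stationary chains with mixing time one and $\KL\le1/1600$. Their $(i,j)$ entries differ by at least $|z_i'z_j|/1600$. In both, $\E\bar\pi_j=w_j\ge9/10$, so $P(\bar\pi_j<1/2)\le1/5$. By \eqref{eq:twopoint},
\[
R_{ij}(T)\ge c\,\rho_i(N)\rho_j(N')\ge c\,r_i(N)r_j(N').
\]

\emph{Upper bound.} Put $\omega_{i,k}=\sqrt{\rho_i(4^k)}$ and
\[
S=\sum_{k=0}^d\omega_{i,k}\,\omega_{j,d-k}.
\]
By \eqref{eq:rho}, $N\rho_i(N)$ is nondecreasing, so $\omega_{i,k-1}\le2\omega_{i,k}$ for $k\ge1$. Taking $x=i$ in \eqref{eq:rho} gives $\rho_i(1)\ge\min_s\{(s-1)^2+s^2\}=1/2$, so $1\le2\omega_{i,0}$. The same holds for $j$. In particular, $\omega_{i,d}\le2S$ and $\omega_{j,d}\le2S$.

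Fix states $x,x'$. Let $b_k=\E_{x'}\phi_{i,k}-\delta_{ix'}$ and $b'_k=\E_x\phi_{j,k}-\delta_{jx}$. For $k\ge0$ we have $|b_k|\le\omega_{i,k}$ and $|b'_k|\le\omega_{j,k}$, while $|b_{-1}|\le1$. Thus $|b_k-b_{k-1}|\le3\omega_{i,k}$. By telescoping, the mean of $g_{ij}$ under $f_x(y)f_{x'}(y')$ is
\[
\mu(x,x')=\delta_{ix'}\delta_{jx}+b_d\,\delta_{jx}+\sum_{k=0}^d(b_k-b_{k-1})\,b'_{d-k}.
\]
It is within $2S+3S$ of $\delta_{ix'}\delta_{jx}$. So the quantity $\bar\mu$ of Lemma~\ref{lem:mart} is within $5S$ of $\bar\pi_jA_{ij}$.

Next, $\|\phi_{i,k}\|_{L^2(f_{x'})}\le2^k\omega_{i,k}$, and hence $\|\phi_{i,k}-\phi_{i,k-1}\|_{L^2(f_{x'})}\le2^{k+1}\omega_{i,k}$. Since $2^d\le2\sqrt T$,
\[
\|g_{ij}\|_{L^2(f_x\otimes f_{x'})}\le\sum_{k=0}^d2^{k+1}\omega_{i,k}\,2^{d-k}\omega_{j,d-k}\le4\sqrt T\,S.
\]
Lemma~\ref{lem:mart}(a), applied to $g_{ij}$ and to $\phi_{j,d}$, now gives
\begin{align*}
\Big\|\frac1T\sum_{t<T}g_{ij}(Y_t,Y_{t+1})-\bar\pi_jA_{ij}\Big\|_{L^2}&\le(5+4\sqrt2)S\le11S,\\
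\Big\|\frac1T\sum_{t<T}\phi_{j,d}(Y_t)-\bar\pi_j\Big\|_{L^2}&\le(1+2\sqrt2)\,\omega_{j,d}\le8S.
\end{align*}
By Lemma~\ref{lem:proj}, $\|\bar\pi_j(\hat A_{ij}-A_{ij})\|_{L^2}\le31S$. Finally $4^k4^{d-k}\ge T$, so Lemma~\ref{lem:dual} gives $S^2\le C(d+1)^2\Phi_{ij}(T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:perturb}: Inaccurate output distributions}

\begin{proof}
(i) The decoder has norm at most $1/\sigma$. Its bias in state $x$ is $\tilde B^+(B-\tilde B)e_x$, which has norm at most $\eta/\sigma$. The same two facts hold for $\tilde F^{-1}\tilde P(\cdot\mid y)$.

(ii) Let $\tilde B$ be the block diagonal matrix in the proof of Theorem~\ref{thm:complexity}. Take $w,z$ from \eqref{eq:instance}, and put $z'=(e_3-e_4)/16$ and $\theta=\min\{\eta/(2\sigma),a_0\}$. Let $B'$ be $\tilde B$ with its second column replaced by $(1-\theta)\tilde Be_2+\theta\tilde Be_1$. That column moves by $\sqrt2\,\theta\sigma\le\eta$.

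Consider two HMMs with transition matrices of the form $A^1$ in Lemma~\ref{lem:rankone}. The first has outputs $\tilde B$ and vectors $(\tilde w,z,z')$, where $\tilde w=w+\frac\theta4(e_1-e_2)$. The second has outputs $B'$ and vectors $(w,z/(1-\theta),z')$. Since $\theta\le a_0\le1/8$, both satisfy the hypotheses of that lemma and (1a). Moreover,
\[
\tilde B\tilde w=B'w,\qquad\tilde Bz=B'z/(1-\theta),\qquad\tilde Bz'=B'z'.
\]
The supports of $z$ and $z'$ are disjoint, so the sum over $x$ in \eqref{eq:filter} vanishes. The output law is then determined by these three vectors, and is the same in both models. The $(3,1)$ entries of the transition matrices differ by
\[
\frac1{64}\Big(\frac1{1-\theta}-\frac{a_0}{a_0+\theta/4}\Big)\ge\frac{\theta}{320\,a_0}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:log}: The logarithmic factor}

\begin{proof}
We superpose rank-one perturbations at $d$ different scales. Let $d\ge2$ and $T=d\,16^d$.

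\emph{The output family.} Start with the states $\{0\}\cup\{\pm1\}^{2d}$. Let $\nu$ put mass $1/2$ on $0$ and spread the rest uniformly over the cube. Let $\varepsilon_0$ equal $1$ at $0$ and $-1$ on the cube. For $1\le l\le2d$, let $\varepsilon_l(x)=x_l$ on the cube and $\varepsilon_l(0)=0$. Under $\nu$ these functions are centered and orthogonal, with $\E_\nu\varepsilon_0^2=1$ and $\E_\nu\varepsilon_l^2=1/2$. Put $h_l=\varepsilon_0-2^{1-l}\varepsilon_l$ and
\[
f_x(y)=1+\frac14\sum_{l=1}^{2d}2^{-l}h_l(x)\,y_l,\qquad y\in\{\pm1\}^{2d}.
\]
These are densities with respect to the uniform law, and their $\nu$-mixture is uniform. The family $\F$ consists of two copies of this one, with the output also revealing the copy. Let $j$ be the state $0$ of the first copy, and $i$ that of the second.

\emph{The mixture risks.} The function $\frac12+2^{l+1}y_l$ has mean $\delta_{0x}-2^{-l}\varepsilon_l(x)$ in state $x$. Multiply it by the indicator of the appropriate copy. This shows that $\rho_i(N)$ and $\rho_j(N)$ are at most $4^{-l}+C4^l/N$. For $N\le T\le16^{2d}$, the choice $l=\max\{1,\lceil\log_{16}N\rceil\}$ bounds them by $CN^{-1/2}$. They are nonincreasing in $N$, so Lemma~\ref{lem:dual} gives $\Phi_{ij}(T)\le CT^{-1/2}$.

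\emph{Two chains.} For $1\le k\le d$, let $u_k=2^{-k}\sum_{l=0}^{k-1}2^l\varepsilon_l$. Then $|u_k|\le1$, $\E_\nu u_k=0$ and $u_k(0)=2^{-k}$. Also $\E_\nu[u_kh_l]$ is $2^{-k}$ for $l\ge k$ and zero for $l<k$. Hence
\[
v_k(y):=\sum_x\nu_xu_k(x)f_x(y)=2^{-k-2}\sum_{l=k}^{2d}2^{-l}y_l,
\]
and for uniform $y$,
\[
0\le\E[v_kv_{k'}]\le\tfrac1{12}\,4^{-k-k'}\,2^{-|k-k'|}.
\]
Let $w$ equal $\nu/2$ on each copy, and put $A^0=w\one\trn$. For $x$ in the first copy and $x'$ in the second, put
\[
A^1_{x'x}=w_{x'}\Big(1+\frac1{2d}\sum_{k=1}^du_k(x')\,u_{d+1-k}(x)\Big),
\]
and put $A^1_{x'x}=w_{x'}$ otherwise. Both matrices are stochastic, and their $(i,j)$ entries differ by $2^{-d-4}$. Start both chains from $w$.

Under $A^1$, each state $x$ of the first copy has predicted probability $w_x$, whatever the past. After an output $y$ from that copy, the posterior is thus $\nu_xf_x(y)$. The likelihood ratio is therefore $\prod_{t<T}(1+\xi_t)$, where
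\[
\xi_t=\frac1{2d}\sum_{k=1}^dv_k(Y_{t+1})\,v_{d+1-k}(Y_t)
\]
if $Y_t$ comes from the first copy and $Y_{t+1}$ from the second, and $\xi_t=0$ otherwise. We have $|\xi_t|\le1/2$, and $\xi_t$ has mean zero under $A^0$. By \eqref{eq:log},
\[
\KL\le\frac T{4d^2}\cdot\frac{16^{-d-1}}{144}\sum_{k,k'=1}^d4^{-|k-k'|}\le\frac1{1600},
\]
since the double sum is at most $2d$.

In both models $T\bar\pi_j$ is $\mathrm{Binomial}(T,1/4)$, so $P(\bar\pi_j<1/8)\le12/T\le1/5$. Now \eqref{eq:twopoint} gives $R_{ij}(T)\ge c\,4^{-d}=c\sqrt{d/T}$. As $d\ge c\log T$, the claim follows.
\end{proof}

\end{document}
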